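# Slicing semilinear sets in two and more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takada's procedure for learning a semilinear set removes its minimal elements again and again, and so cuts it into finite slices $D_1,D_2,\dots$. We ask whether the relation "$q$ belongs to $D_i$" is again semilinear. We prove that (1) it is effectively semilinear for every semilinear set of dimension 2, and for every finite union of linear sets with at most one period each; (2) it need not be semilinear for a linear set, but for linear sets the question is decidable; (3) the question is undecidable in dimension 3, even with two periods per linear set, and it is undecidable for unions of two linear sets. This locates the boundary of decidability in each of three parameters: the dimension, the number of periods, and the number of linear sets.

## 1. Introduction

Semilinear sets are useful in language theory and in the analysis of concurrent systems because most operations on them lead effectively to semilinear sets again. One such operation is the removal of the minimal elements under the componentwise order. This paper is about its iteration.

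The iteration comes from Takada's work on learning [17]. The first *slice* of a set $S\subseteq\mathbb N^k$ consists of its minimal elements, the second consists of the minimal elements of what remains, and so on. His learning procedure obtains one slice in each round, and its cost is governed by the sizes of the slices. He showed that each slice of a semilinear set is finite and computable. We ask whether all the slices have one finite description of the same kind as $S$: is the set of pairs $(q,i)$ with $q$ in the $i$th slice semilinear? If so, we call $S$ *semilinearly sliced*.

Takada classifies semilinear sets by their dimension, their number of periods, and their number of linear components. Our answer is sharp in each of these.

- Every semilinear subset of $\mathbb N^2$, and every 1-periods semilinear set of any dimension, is effectively semilinearly sliced.
- Some linear sets are not semilinearly sliced, and it is decidable which ones are.
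- It is undecidable whether a 2-periods semilinear subset of $\mathbb N^3$ is semilinearly sliced. It is also undecidable for 2-linear sets, when the dimension is part of the input.

Slicing is known elsewhere as nondominated sorting, and the index of a slice is a last passage time. For random point sets and random weights its asymptotic behaviour has been studied in depth, also in inhomogeneous environments [3, 4]. Exact results are known in periodic environments. For a set that is periodic in all directions, our question is settled at once by Parikh's theorem [15], and distances in periodic graphs are treated in [14]. A semilinear set, however, follows different periodic patterns in different regions, and a longest chain might move between the regions arbitrarily often.

The nearest positive results are the semilinearity and flatness theorems for two-dimensional vector addition systems with states [11, 12]. They do not apply here, because our paths can detect the boundaries of the regions and their weight acts as a third counter. The nearest negative result is Fink's embedding of computations in lattice games on $\mathbb N^3$ [6], which uses a specially designed set of moves and the alternation of two players. We have only the standard order and a maximum. We know of no earlier study of the present question.

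Section 2 fixes the notation and lists the known results that we use. Section 3 expresses slices by lattice paths. Section 4 proves the two semilinearity theorems; its main step shows that a suitably chosen optimal path in the plane cannot oscillate between regions. Section 5 gives the decision procedure for linear sets. Section 6 contains the counterexamples and the undecidability theorems.

## 2. Preliminaries

We write $\mathbb N$ for the nonnegative integers, $e_1,e_2,\dots$ for unit vectors, and $|q|$ for the sum of the absolute values of the coordinates of $q$. Vectors are ordered componentwise, and $q<q'$ means $q\le q'$ and $q\ne q'$.

For $c\in\mathbb N^k$ and a finite $P\subseteq\mathbb N^k$, the *linear set* $L(c;P)$ consists of the sums of the *constant* $c$ and any number of *periods* from $P$, with repetitions. A *semilinear set* is a finite union of linear sets. Following [17], it is *$t$-periods* if these linear sets can be chosen with at most $t$ periods each. It is *$n$-linear* if it is a union of $n$ linear sets and of no fewer.

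"Definable" means definable in Presburger arithmetic, which is decidable and admits quantifier elimination. A function is definable if its graph is. Besides Parikh's theorem, we use three known results.

**Proposition 2.1** (Ginsburg and Spanier [7, 8]). *A subset of $\mathbb N^k$ is semilinear if and only if it is definable, and both translations are effective. Every semilinear set is a finite union of linear sets with linearly independent periods.*

**Proposition 2.2** (Apelt [1], Schweikardt [16]). *If $R\subseteq\mathbb N^k\times\mathbb N$ is definable and each set $\{t\mid (q,t)\in R\}$ is finite, then the cardinality of this set is a definable function of $q$.*

**Proposition 2.3** (Hauschildt [10]; see also [9]). *It is decidable whether the reachability set of a Petri net with a given initial marking is semilinear.*

## 3. Slices, chains and paths

**Definition 3.1.** For $i\ge1$, the $i$th *slice* $D_i$ of $S\subseteq\mathbb N^k$ is the set of minimal elements of $S-(D_1\cup\dots\cup D_{i-1})$. The set $S$ is *semilinearly sliced* if its *slice relation* $\{(q,i)\mid q\in D_i\}$ is semilinear.

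For $q\in\mathbb N^k$, the *height* $h(q)$ is the largest cardinality of a chain in $\{p\in S\mid p\le q\}$. By induction on $i$, a point $q\in S$ lies in $D_i$ exactly when $h(q)=i$. Let $\chi$ be the characteristic function of $S$ on $\mathbb Z^k$.

**Lemma 3.2.** *There is a procedure which, given a semilinear set $S$, halts if and only if $S$ is semilinearly sliced, and then outputs a representation of the slice relation.*

*Proof.* The value $h(q)$ is the largest height of a point $p\in S$ with $p\le q$, or $0$ if there is none. Hence $S$ is semilinearly sliced if and only if $h$ is definable on all of $\mathbb N^k$. Moreover, $h$ is the unique function satisfying
$$h(q)=\chi(q)+\max\bigl(\{0\}\cup\{h(q-e_j)\mid q_j>0\}\bigr).$$
Enumerate all Presburger formulas, and decide for each whether it defines a function satisfying this equation. $\square$

It therefore suffices to prove our positive results without regard to effectiveness.

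A *path* consists of a starting point in $\mathbb N^k$ and a word over $\{e_1,\dots,e_k\}$, read as a sequence of steps. The *displacement* $[x]$ of a word $x$ is the sum of its letters. The *weight* $w(\gamma)$ of a path $\gamma$ is the number of its points, other than the first, that lie in $S$. A path is *optimal* if no path with the same endpoints has larger weight. Every chain below $q$ lies on a path from $0$ to $q$, so $h(q)=\chi(0)+w(\gamma)$ for every optimal path $\gamma$ from $0$ to $q$.

A word is *$C$-simple* if it is a concatenation of at most $C$ powers of words of length at most $C$.

**Lemma 3.3.** *Let $S$ and $X$ be semilinear subsets of $\mathbb N^k$. Suppose that, for some $C$, every $q\in X$ is the end of a $C$-simple optimal path from $0$. Then $h$ is definable on $X$.*

*Proof.* There are finitely many patterns $\alpha_1^{n_1}\cdots\alpha_C^{n_C}$ with words $\alpha_i$ of length at most $C$ and variable exponents. For each pattern, the $t$th point of the path is a definable function of $(n_1,\dots,n_C,t)$. By Proposition 2.2, the weight is a definable function of the exponents. Take the maximum over all patterns and all exponents giving the endpoint $q$. $\square$

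## 4. Semilinearity of the slice relation

### 4.1. Sets of dimension two

Fix a semilinear set $S\subseteq\mathbb N^2$. A path is *canonical* if it is lexicographically first among the optimal paths with the same endpoints. Subpaths of canonical paths are canonical. We shall prove that all canonical paths are $C$-simple for a single $C$. The guiding idea, comparing an optimal path with displaced copies of itself, is classical for geodesics on a torus (see [2]).

A vector $s$ is *neutral* on a path if $\chi(q+s)=\chi(q-s)=\chi(q)$ at every point $q$ of the path.

**Lemma 4.1.** *Let $\gamma=\alpha_1x_1\alpha_2\cdots x_l\alpha_{l+1}$ be a canonical path, where $l\ge1$ and $\alpha_1$ is nonempty. Put $s_i=[\alpha_1]+\dots+[\alpha_i]$ for $1\le i\le l$. Suppose that $[\alpha_{l+1}]=s_l$, and that each $s_i$ is neutral on the subpath $\alpha_ix_i\alpha_{i+1}$. Then $\alpha_1x_1$ is a prefix of a power of $\alpha_1$.*

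*Proof.* From the starting point of $\gamma$, consider the paths
$$\gamma^+=\alpha_1^2x_1\alpha_2^2x_2\cdots\alpha_l^2x_l,\qquad \gamma^-=x_1x_2\cdots x_l\alpha_{l+1}^2 .$$
Both end where $\gamma$ ends. Put $s_0=0$. In $\gamma^+$, the two copies of $\alpha_i$ are translates of the original by $s_{i-1}$ and $s_i$, and $x_i$ is translated by $s_i$. In $\gamma^-$, $x_i$ is translated by $-s_i$, and the two copies of $\alpha_{l+1}$ by $-s_l$ and $0$. By neutrality,
$$w(\gamma^\pm)=w(\gamma)\pm\bigl(w(\alpha_1)+\dots+w(\alpha_l)-w(\alpha_{l+1})\bigr).$$
Since $\gamma$ is optimal, the bracket vanishes and both $\gamma^\pm$ are optimal.

Suppose that $x_1$ is not a prefix of $\alpha_1x_1$, and consider the first position where these words differ. If $x_1$ has the smaller letter there, then $\gamma^-$ precedes $\gamma$. Otherwise $\alpha_1\alpha_1x_1$ has the smaller letter where it first differs from $\alpha_1x_1$, and $\gamma^+$ precedes $\gamma$. Both are impossible. So $x_1$ is a prefix of $\alpha_1x_1$, hence of $\alpha_1^nx_1$ for all $n$, and the claim follows. $\square$

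We now choose several constants, and the order of the choices matters. By quantifier elimination, $S$ is defined in $\mathbb Z^2$ by a Boolean combination of congruences modulo some $M$ and inequalities $aq_1+bq_2\ge c$ with $(a,b)\neq(0,0)$. Let
$$r_0=(1,0),\ r_1,\ \dots,\ r_m=(0,1)$$
be primitive vectors of $\mathbb N^2$ in order of increasing slope, including one on each of the lines $aq_1+bq_2=0$ that meets $\mathbb N^2-\{0\}$. Put $\xi_j(q)=\det(r_j,q)$. For $q\in\mathbb N^2$ this is positive exactly when $q$ is steeper than $r_j$.

Let $Z$ be the set of $z\in(M\mathbb N)^2$ with $0<|z|\le M^2$. Every word of length $M^2$ has a factor with displacement in $Z$, since two of its prefixes of lengths $0,M,\dots,M^2$ contain the same number of letters $e_1$ modulo $M$.

A *ladder* consists of consecutive indices $j_1,\dots,j_l$ in increasing or decreasing order, with $l\ge2$, and vectors $u_2,\dots,u_l\in Z$, such that the slope of $r_{j_i}$ is strictly between those of $r_{j_{i-1}}$ and $u_i$. Then $r_{j_i}$ is a positive rational combination of $r_{j_{i-1}}$ and $u_i$. Solving successively and clearing denominators, we obtain positive integer multiples $s_i$ of $Mr_{j_i}$ and positive integers $\nu_i$ such that
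$$s_i=s_{i-1}+\nu_iu_i\qquad(2\le i\le l).\tag{1}$$
There are finitely many ladders. Fix a solution for each, and let $K$ be an integer bounding all the $\nu_i$, $|s_i|$ and $|Mr_j|$, as well as $M^2$.

For an integer $B\ge K$, *strip $j$* is the set of $q\in\mathbb N^2$ with $|\xi_j(q)|\le B$. If first $B$ and then $\rho$ are large enough, the following holds.

> **(N)** Let $q\in\mathbb N^2$ with $|q|\ge\rho$, and let $s\in(M\mathbb Z)^2$ with $|s|\le K$. If $s$ is parallel to $r_j$ for every strip $j$ containing $q$, then $\chi(q\pm s)=\chi(q)$.

Indeed, adding $\pm s$ does not affect the congruences. An inequality whose linear form is a multiple of $\xi_j$ keeps its truth value because $\xi_j(s)=0$ or $|\xi_j(q)|>B$. Every other inequality has $ab>0$, so its linear form is large in absolute value at $q$.

We fix $B$, and will increase $\rho$ once more below. A path is *remote* if its starting point has norm at least $\rho$.

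**Lemma 4.2.** *A remote canonical path that meets no strip is a concatenation of at most $|Z|$ powers of words with displacement in $Z$ and at most $(3|Z|+1)M^2$ single letters.*

*Proof.* There is nothing to prove if the path has fewer than $M^2$ letters. Otherwise take a factor $\alpha$ of its first $M^2$ letters with $z=[\alpha]\in Z$. Let $\alpha'$ be the last factor of the path with displacement $z$.

If $\alpha$ and $\alpha'$ do not overlap, they bound a subpath $\alpha x\alpha'$, on which $z$ is neutral by (N). By Lemma 4.1, $\alpha x$ is a prefix of a power of $\alpha$. So, whether or not they overlap, the path up to the end of $\alpha'$ consists of a power of $\alpha$ and at most $3M^2$ other letters. The rest of the path has no factor with displacement $z$. We repeat the argument on the rest, at most $|Z|$ times in all. $\square$

The next lemma is the essential use of planarity.

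**Lemma 4.3.** *Let $z$ be a positive integer multiple of $r_j$. If a word has factors $y,y'$ of length $|z|$ with $\xi_j([y])<0<\xi_j([y'])$, then it has a factor with displacement $z$.*

*Proof.* The factor $y$ has fewer than $z_2$ letters $e_2$, and $y'$ has more. Slide a window of length $|z|$ from one to the other. The number of letters $e_2$ in the window changes by at most one at a time. $\square$

**Lemma 4.4.** *For some $C_1$, every remote canonical path that meets at most one strip is $C_1$-simple.*

*Proof.* Suppose that the path meets no strip other than $j$. Put $z=Mr_j$ and $T=|z|$. By (N), $z$ is neutral on the whole path. As in Lemma 4.2, the portion from the first to the last factor with displacement $z$ consists of a power of a word of length $T$ and at most $2T$ other letters.

Removing this portion, if it exists, leaves at most two subpaths with no such factor. On either of them, with points $q^{(0)},q^{(1)},\dots$, the integers $\xi_j(q^{(t+T)})-\xi_j(q^{(t)})$ are nonzero and have a common sign, by Lemma 4.3. So at most $T(2B+1)$ of these points lie in the strip. Apply Lemma 4.2 to the pieces that remain when these points are deleted. $\square$

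It remains to bound the number of changes of strip. A point $q$ of strip $j$ is within bounded distance of $(|q|/|r_j|)\,r_j$, so
$$\xi_{j'}(q)=\frac{|q|}{|r_j|}\,\xi_{j'}(r_j)+O(1).\tag{2}$$
For large $\rho$, the strips are therefore disjoint beyond norm $\rho$, and lie in the order of their indices. The *itinerary* of a remote path lists the strips it meets, in order, with immediate repetitions deleted. A step changes each $\xi_j$ by at most $B$, so no strip can be jumped over. Hence consecutive entries of the itinerary differ by one.

Two consecutive entries $j$ and $j'=j+\varepsilon$, with $\varepsilon=\pm1$, correspond to a *passage*: a subpath from strip $j$ to strip $j'$ with no inner point in any strip. By (2), $\varepsilon\xi_{j'}$ increases along a passage by an amount that tends to infinity with $\rho$. The bounds in Lemma 4.2 do not depend on $\rho$. We can thus fix $\rho$ so large that every passage of a remote canonical path contains a power $\beta^\mu$ which meets no strip and satisfies
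$$[\beta]\in Z,\qquad \mu\ge4K+3,\qquad \varepsilon\xi_{j'}([\beta])>0 .$$
Choose one such power and call it the *run* of the passage. The last inequality says that the slope of $r_{j'}$ is strictly between those of $r_j$ and $[\beta]$. In particular, $\varepsilon\xi_j([\beta])>0$ as well.

Let $1\le T\le K$. The factors of $\beta^{K+1}$ of length $T$ that start in the first copy of $\beta$ have displacements summing to $T[\beta]$. This gives the following property.

> **(A)** For $1\le T\le K$ and for each $\xi\in\{\xi_j,\xi_{j'}\}$, the word $\beta^{K+1}$ has a factor $y$ of length $T$ with $\varepsilon\xi([y])>0$.

**Lemma 4.5.** *The itinerary of a remote canonical path changes direction at most once.*

*Proof.* Otherwise it contains consecutive entries $j_0,j_1,\dots,j_{l+1}$, where $l\ge2$, the sequence $j_1,\dots,j_l$ is monotone, $j_0=j_2$, and $j_{l+1}=j_{l-1}$. For $1\le i\le l+1$, let run $i$ be the run $\beta_i^{\mu_i}$ of the passage from $j_{i-1}$ to $j_i$. The indices $j_1,\dots,j_l$ and the vectors $[\beta_2],\dots,[\beta_l]$ form a ladder. Take its solution $s_i,\nu_i$ of (1).

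For $2\le i\le l$, let $\alpha_i$ be the factor $\beta_i^{\nu_i}$ that follows the first $2K+2$ copies of $\beta_i$ in run $i$. At least $K+1$ further copies follow it.

The passages into and out of strip $j_1$ have opposite directions. Consider the subpath from the start of run $1$ to the end of the first $K+1$ copies of $\beta_2$ in run $2$. By (A) and Lemma 4.3, it has a factor $\alpha_1$ with displacement $s_1$. For the same reason, the subpath from the end of $\alpha_l$ to the end of run $l+1$ has a factor $\alpha_{l+1}$ with displacement $s_l$.

These factors determine a subpath $\alpha_1x_1\alpha_2\cdots x_l\alpha_{l+1}$, and (1) gives $[\alpha_1]+\dots+[\alpha_i]=s_i$ for $i\le l$. The subpath $\alpha_ix_i\alpha_{i+1}$ lies between the start of run $i$ and the end of run $i+1$. So it meets no strip except $j_i$, and $s_i$ is neutral on it by (N).

By Lemma 4.1, $\alpha_1x_1$ is a prefix of a power of $\alpha_1$. Hence every factor $y$ of $x_1$ of length $|s_1|$ has $[y]=s_1$, and so $\xi_{j_1}([y])=0$. But $x_1$ contains $\beta_2^{K+1}$, which contradicts (A). $\square$

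**Theorem 4.6.** *Every semilinear subset of $\mathbb N^2$ is semilinearly sliced, and a representation of its slice relation can be computed.*

*Proof.* Take the canonical path from $0$ to any point. Whatever follows its first $\rho$ steps is remote, and by Lemma 4.5 has an itinerary with at most $2m+1$ entries. Apart from boundedly many letters, the path thus consists of at most $2m+1$ paths covered by Lemma 4.4. It is therefore $C$-simple, with $C$ depending only on $S$. Apply Lemmas 3.3 and 3.2. $\square$

**Corollary 4.7.** *For a semilinear subset of $\mathbb N^2$, one can compute a modulus $d$ and rationals $a_j,b_j$ such that $D_i$ has $a_ji+b_j$ elements for all large $i\equiv j\pmod d$.*

*Proof.* The points of $D_i$ have distinct first coordinates. By Theorem 4.6 and Proposition 2.2, whose proof is effective, their number is a definable function of $i$. Every definable function from $\mathbb N$ to $\mathbb N$ has the stated form. $\square$

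### 4.2. Sets with one period

**Theorem 4.8.** *Every 1-periods semilinear set $S\subseteq\mathbb N^k$ is semilinearly sliced, and a representation of its slice relation can be computed.*

*Proof.* The set $S$ is a finite union of points and of rays $L(c;\{p\})$ with $p\ne0$. Put two rays in the same *bundle* if their periods are parallel and their constants agree in the coordinates where the periods vanish. For a bundle $b$, let $z_b$ be a common multiple of its periods, and put $u_b=z_b/|z_b|$. Let $S_b$ be the set of points of norm at least $\rho$ on its rays.

For large $\rho$, $S$ is the disjoint union of the sets $S_b$ and the finite set $F=\{q\in S\mid |q|<\rho\}$. Each $S_b$ is invariant under adding $z_b$, and under subtracting it as long as the norm stays at least $\rho$. For $q\in S_b$ we have $q=|q|u_b+O(1)$. All implied constants, and the large constant $C$ below, depend only on $S$.

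*Chains in one bundle.* If $q,q'\in S_b$ and $|q'|\ge|q|+C$, then $q<q'$. So in a longest chain of $S_b$ with given endpoints, consecutive elements are at bounded distance. Chains with bounded steps are walks in a finite graph on the classes of $S_b$ modulo $z_b$. By Parikh's theorem, the largest cardinality $\ell_b(q,q')$ of a chain of $S_b$ from $q$ to $q'$ is a definable partial function.

The largest cardinality $f_b(x)$ of a chain of points of $S_b$ of norm at most $x$ is then definable, nondecreasing and unbounded. Hence $f_b(x)=\theta_bx+O(1)$ for some $\theta_b>0$, and
$$\ell_b(q,q')\le f_b(|q'|)-f_b(|q|-C)=\theta_b(|q'|-|q|)+O(1).\tag{3}$$

*Jumps between bundles.* Let $b\ne b'$. If the points of $S_b$ exceed those of $S_{b'}$ in some coordinate where $u_b$ and $u_{b'}$ both vanish, put $\lambda(b,b')=0$. Otherwise let $\lambda(b,b')$ be the largest $\lambda$ with $\lambda u_b\le u_{b'}$. For $q\in S_b$ and $q'\in S_{b'}$, comparison of coordinates gives
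$$q\le q'\ \Rightarrow\ |q|\le\lambda(b,b')|q'|+C,\qquad |q|\le\lambda(b,b')|q'|-C\ \Rightarrow\ q<q'.\tag{4}$$
All these numbers $\lambda(b,b')$ are at most $1$. Their product around a cycle of two or more distinct bundles is less than $1$. Otherwise the directions would coincide, and so would the values of the constant coordinates.

Let $\kappa_b$ be the maximum of $\theta_{b_0}\lambda(b_0,b_1)\cdots\lambda(b_{l-1},b_l)$ over all sequences with $l\ge0$ and $b_l=b$. Then $\kappa_b\ge\theta_b$ and $\kappa_{b'}\ge\lambda(b,b')\kappa_b$. Call $(b,b')$ *slack* if the latter inequality is strict. Every cycle contains a slack pair. Following a maximizing sequence backwards with (4), and then using $f_{b_0}$, we get
$$h(q)\ge\kappa_b|q|-O(1)\qquad(q\in S_b).\tag{5}$$

*The number of jumps.* Consider a longest chain $q^{(1)}<q^{(2)}<\cdots$ ending at a point of $S-F$. After an initial part in $F$, it consists of $J$ maximal blocks, each within one bundle. For $q^{(i)}\in S_b$, put $\Delta_i=\kappa_b|q^{(i)}|-i$. This quantity is at least $-O(1)$ at the start of the first block, and at most $O(1)$ at the end of the chain, by (5).

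By (3), it decreases by at most $O(1)$ from the start to the end of a block. By (4), at a jump from bundle $b$ to $q'\in S_{b'}$ it increases by at least
$$(\kappa_{b'}-\lambda(b,b')\kappa_b)\,|q'|-O(1).$$
If there are $m$ bundles, any $m$ consecutive jumps include a slack one. The $i$th jump lands at norm at least $i$. The total increase is thus at least $\varepsilon J^2-O(J)$ for a fixed $\varepsilon>0$, and so $J$ is bounded.

Consequently $h$ is definable on $S$ from $F$ and the functions $\ell_b$, by quantifying over the endpoints of boundedly many blocks. Lemma 3.2 gives effectiveness. $\square$

## 5. Decidability for linear sets

A linear set need not be semilinearly sliced, as Corollary 6.6 will show. Its heights can nevertheless be generated by a Petri net. The construction adapts the familiar presentation of a commutative monoid by finitely many rewriting rules.

**Theorem 5.1.** *It is decidable whether a given linear set is semilinearly sliced.*

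*Proof.* Let $L=\{c+Pn\mid n\in\mathbb N^r\}$, where the columns of the matrix $P$ are the nonzero periods. By Gordan's lemma, the monoid
$$R=\{(a,b)\in\mathbb N^r\times\mathbb N^r\mid Pa\le Pb\}$$
has a computable finite set of generators.

Form a Petri net with $r+1$ places, all initially empty. For each generator $(a,b)$, it has a transition that consumes $a$ and produces $b$ on the first $r$ places. This transition also adds a token to the last place if $Pa\ne Pb$. One further transition removes a token from the last place. We claim that the reachability set is
$$X=\{(n,i)\in\mathbb N^r\times\mathbb N\mid i<h(c+Pn)\}.$$

A firing never decreases $Pn$, and strictly increases it whenever a token is added to the last place. So every reachable marking lies in $X$.

Conversely, a longest chain ending at $c+Pn$ can be written $c+Pn^{(0)}<\dots<c+Pn^{(l)}$ with $n^{(0)}=0$ and $n^{(l)}=n$. Write each pair $(n^{(t)},n^{(t+1)})$ as a sum of generators of $R$. Their first components sum to $n^{(t)}$, so the corresponding transitions can be fired in turn from $n^{(t)}$. They lead to $n^{(t+1)}$ and add at least one token to the last place. After discarding surplus tokens, we reach $(n,i)$ for every $i\le l$. This proves the claim.

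Each of $X$ and the slice relation is definable from the other, so Proposition 2.3 completes the proof. $\square$

## 6. Undecidability

Both reductions start from the following standard form of the halting problem, due to Minsky [13] and Conway [5].

**Lemma 6.1.** *From a two-counter machine one can compute positive integers $a_0$ and $M$, a set $H$ of residues modulo $M$, and rationals $c_j\ge2$ for the residues $j\notin H$, with the following properties.*

1. *If $a\equiv j\pmod M$ and $j\notin H$, then $c_ja$ is an integer.*
2. *Put $a_{t+1}=c_ja_t$ if the residue $j$ of $a_t$ is not in $H$, and stop otherwise. This sequence is finite if and only if the machine halts from empty counters.*

*Proof.* Give the states $s$ distinct primes $\pi_s>3$, and take a prime $\pi>6\max_s\pi_s$. Encode state $s$ with counter values $x,y$ at time $t$ by $\pi_s2^x3^y\pi^t$. The residue modulo $M=6\prod_s\pi_s$ determines the state and which counters are zero. An instruction leading from $s$ to $s'$ multiplies the code by $\pi\pi_{s'}/\pi_s$ and by one of $1,2,3,\frac12,\frac13$. Let $H$ consist of the residues that indicate the halting state or do not indicate exactly one state. $\square$

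If the sequence is infinite, its set of terms is not semilinear, because it contains no infinite arithmetic progression.

### 6.1. Sets of dimension three

In three dimensions one line can pass over another, and this lets us draw a graph. Let $E\subseteq\{(a,b)\in\mathbb N^2\mid a<b\}$ be semilinear. Define $S_E\subseteq\mathbb N^3$ as the union of the following rows and columns.

- *Row $a$*, for $a\ge0$, consists of the points $(x,2a,2a)$ with $x\ge2a$. Its first point is $v_a=(2a,2a,2a)$.
- *Column $b$*, for $b\ge1$, consists of the points $(2b,y,z)$ with $y\le2b$ and $y-z\in\{2,3\}$, the *entrances* $(2b,2a+1,2a)$ for $(a,b)\in E$, and the *exit* $(2b,2b,2b-1)$.

The set $S_E$ is a finite union of affine images of semilinear subsets of $\mathbb N^2$. By Proposition 2.1 it is 2-periods.

**Lemma 6.2.** *The point $v_b$ lies in the slice $D_{6b+1}$ of $S_E$ if and only if $b$ is reachable from $0$ in the directed graph $(\mathbb N,E)$.*

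*Proof.* A point $q$ has height $|q|+1$ exactly when some path from $0$ to $q$ stays in $S_E$. If $(a,b)\in E$, the path
$$e_1^{2(b-a)}\,e_2^2\,(e_2e_3)^{2(b-a)-2}\,e_3^2\tag{6}$$
leads from $v_a$ to $v_b$ inside $S_E$. This proves the "if" part.

For the converse, call $y-z$ the *level* of $(x,y,z)$. Rows have level $0$. Columns have levels $1$, $2$ and $3$, and an even first coordinate.

Consider a step within $S_E$. From row $a$ it cannot be $e_3$, and $e_1$ stays in the row. The step $e_2$ gives a point of level $1$ with $y=2a+1$, which must be an entrance of a column $b$ with $(a,b)\in E$. From column $b$ the step cannot be $e_1$. The steps $e_2$ and $e_3$ stay in column $b$ unless they reach level $0$. That requires $e_3$ from a point of level $1$ with even $y$, and so leads from the exit to $v_b$. Thus the rows visited by a path in $S_E$ form a path in $(\mathbb N,E)$. $\square$

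For example, let $E=\{(0,1)\}\cup\{(a,2a)\mid a\ge1\}$. Then $v_b\in D_{6b+1}$ exactly when $b$ is $0$ or a power of $2$. So Theorem 4.6 fails in dimension three, and Theorem 4.8 fails for two periods.

**Theorem 6.3.** *Whether a given 2-periods semilinear subset of $\mathbb N^3$ is semilinearly sliced is undecidable. More precisely, the problem is complete for the recursively enumerable sets.*

*Proof.* The problem is recursively enumerable by Lemma 3.2. Given the data of Lemma 6.1, let $E$ consist of

- the pair $(0,a_0)$;
- the pairs $(a,c_ja)$, where $a\ge1$ has residue $j\notin H$;
- all pairs $(a,b)$, where $1\le a<b$ and the residue of $a$ is in $H$.

If the sequence $(a_t)$ is infinite, the vertices reachable from $0$ are $0$ and its terms. By Lemma 6.2, $S_E$ is not semilinearly sliced.

Suppose that the sequence stops at $a$. Then $a$ is reachable, and $(a,b)\in E$ for all $b>a$. We claim that every point $q=(x,y,z)$ of $S_E$ with $y\ge2a+3$ is reached from $0$ inside $S_E$. This is clear for points of rows and for entrances. Every other such point lies on the path (6) from $v_a$ to some $v_b$. Hence $h(q)=|q|+1$ for all these points.

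The remaining points satisfy $z\le y\le2a+2$. Every path to one of them has at most $4a+4$ letters other than $e_1$, so $h$ is definable on them by Lemma 3.3. Thus $S_E$ is semilinearly sliced. $\square$

### 6.2. Unions of two linear sets

Section 5 showed that a chain in one linear set behaves like a run of a Petri net. We now show that passing between two linear sets provides a zero test, and that the two directions of passage can test different counters.

**Definition 6.4.** A *two-sided machine* has $d\ge2$ counters, a finite set of states $Q$ partitioned into *sides* $Q_1$ and $Q_2$, an initial state $s_0\in Q_1$, and transitions $(s,\delta,s')$ with $\delta\in\{0,\pm e_1,\dots,\pm e_d\}$. Such a transition leads from $(s,n)\in Q\times\mathbb N^d$ to $(s',n+\delta)$, provided that $n+\delta\ge0$. If $s\in Q_i$ and $s'\notin Q_i$, it also requires $n_i=0$. The *reachability set* consists of the configurations reachable from $(s_0,0)$.

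**Lemma 6.5.** *From a two-sided machine with reachability set $X$ one can construct a 2-linear set $S$ such that*

1. *if $X$ is finite, then $S$ is semilinearly sliced;*
2. *if $S$ is semilinearly sliced, then $X$ is semilinear.*

*If $Q_2$ is empty, one can construct a linear set with the same two properties.*

*Proof.* Replace each transition $(s,\delta,s')$ by $(s,\delta,s'')$ and $(s'',0,s')$, where $s''$ is a new state on the side of $s'$. This preserves the finiteness of $X$ and does not change $X$ on the old states. We may thus assume that there are no loops, that there is at most one transition from any state to another, and that no two consecutive transitions both change the counters.

*The cone.* Add three auxiliary states $f,g,*$, and put $Q'=Q\cup\{f,g,*\}$. The *arcs* are the transitions together with
$$(f,0,g),\qquad (g,e_c,f)\ \ (1\le c\le d),\qquad (f,0,*),\qquad (*,0,s)\ \ (s\in Q).$$
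We use vectors $v=(\tau,n,\sigma)\in\mathbb Z\times\mathbb Z^d\times\mathbb Z^{Q'}$, which record a time, counter values, and a number of tokens on each state. The *steps* are

- the *idle step* $(1,0,0)$;
- the *creations* $(1,0,e_f)$ and $(1,0,e_{s_0})$;
- the *moves* $(1,\delta,e_{s'}-e_s)$, one for each arc $(s,\delta,s')$.

Let $\Gamma$ be the real cone generated by the steps, and compute an integer matrix $A$ with $\Gamma=\{v\mid Av\ge0\}$. Every $(\tau,n,\sigma)\in\Gamma$ satisfies $|n|\le\tau$ and $\sum_s\sigma_s\ge0$, and only the zero vector has $\tau=0$. We need three further facts.

**(i)** *If $(\tau,n,0)\in\Gamma$, then $|n|\le\tau/2$.* A representation of this vector uses no creation, so the coefficients of the moves form a circulation on the arcs. It decomposes into cycles, and at most half of the arcs of any cycle change the counters.

**(ii)** *If $(1,n,e_s)\in\Gamma$ and $s\in Q$, then $n=0$ and $s=s_0$.* The vector is a convex combination of steps. It adds one token in total, so only creations occur.

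**(iii)** *If $(1,\delta,e_s-e_{s'})\in\Gamma$, where $s\in Q$ and $s'\ne s$, then $(s',\delta,s)$ is an arc.* The form $\sigma_s-\sigma_{s'}$ equals $2$ on this convex combination of steps. It is at most $2$ on every step, with equality only for a move from $s'$ to $s$, and there is at most one such move.

*The set.* For nonnegative $n$ and $\sigma$, put
$$\omega(n,\sigma)=2|n|+\sigma_f+2\sigma_g+2\sigma_*+3\sum_{s\in Q}\sigma_s .$$
For $i=1,2$, let $V_i$ consist of the nonnegative integer vectors $(\tau,n,\sigma)$ such that $\omega(n,\sigma)\le\tau$ and $\sigma\ne e_s$ for all $s\in\{*\}\cup Q_{3-i}$.

The set $V_i$ is closed under addition. It is generated by $(1,0,0)$, the vectors $(2,e_c,0)$, and its elements $(\omega(0,\sigma),0,\sigma)$ with $1\le|\sigma|\le3$. It is contained in $\Gamma$, because $(2,e_c,0)$ and each $(\omega(0,e_s),0,e_s)$ are sums of steps. Define
$$\Phi_1(v)=(Av,\ \tau+1+n_1,\ \tau),\qquad \Phi_2(v)=(Av,\ \tau,\ \tau+1+n_2).$$
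Then $L_i=\Phi_i(V_i)$ is a linear set. Put $S=L_1\cup L_2$. Since $|n|\le\tau$ on $\Gamma$, comparison of coordinates gives
$$\Phi_i(v)\le\Phi_{i'}(v')\iff v'-v\in\Gamma\ \text{ and }\ \bigl(i=i'\text{ or }\tau'\ge\tau+1+n_i\bigr).\tag{7}$$
In particular, a point of $S$ determines $i$ and $v$, and time increases strictly along chains. Both $\Phi_1(0)$ and $\Phi_2(0)$ are minimal in $S$, so $S$ is 2-linear.

*The heights.* The *defect* of a point $q=\Phi_i(\tau,n,\sigma)$ of $S$ is $\tau+1-h(q)\ge0$. If $\tau>0$, it is zero exactly when $q$ lies above a point of time $\tau-1$ and defect zero. Every point falls under one of three cases.

**(a)** *If $\sigma=0$, the defect is $|n|$.* All points below $q$ also have $\sigma=0$. If two consecutive points of a chain differ by $(t,\delta,0)$, then $t\ge1$ and, by (i), $t\ge2|\delta|$. So $t-1\ge|\delta|$. The time of the first point is at least the norm of its counter vector. Summing along a longest chain shows that the defect is at least $|n|$. This value is attained by starting at $\Phi_i(0)$ and adding $|n|$ vectors $(2,e_c,0)$, followed by idle steps.

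**(b)** *If $\sigma\in\{e_f,e_g\}$ or $|\sigma|\ge2$, the defect is $0$.* Create a token on $f$, and move it between $f$ and $g$ until the counters equal $n$. Create the other tokens on $f$. Send the tokens to their destinations along $f\to g$, $f\to *$ or $f\to *\to s$. Each of these steps increases both the time and $\omega$ by one. Finish with idle steps. States other than $f$ and $g$ are used only when there are at least two tokens, so the whole sequence stays in $V_i$.

**(c)** *If $\sigma=e_s$ with $s\in Q_i$, the defect is $0$ or $1$. If it is $0$ at time $\tau$, then it is $0$ at all later times. It is $0$ at some time if and only if $(s,n)\in X$.* The first assertion holds because $\Phi_i(\tau-2,n,e_f)$ is a point of defect zero below $q$. The second follows by idling.

Given a run to $(s,n)$, idle from $\Phi_1(0)$ until the time exceeds all values of $\omega$ on the run. Then create a token on $s_0$ and follow the run. By (7), its zero tests allow each change of side to take one unit of time. The resulting point has defect zero.

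Conversely, let $q$ have defect zero, and argue by induction on $\tau$. Take a point $\Phi_{i'}(\tau-1,n',\sigma')<q$ of defect zero. Then $|\sigma'|\le1$.

- If $\sigma'=0$, then $n'=0$ by (a), and $(s,n)=(s_0,0)$ by (ii).
- If $\sigma'=e_s$, then $n'=n$ by (i), and the induction hypothesis applies.
- If $\sigma'=e_{s'}$ with $s'\ne s$, then $(s',n-n',s)$ is an arc by (iii). The definition of $V_{i'}$ excludes $s'=*$, so this arc is a transition and $s'\in Q_{i'}$. If $i'\ne i$, then (7) gives $n'_{i'}=0$. Hence the transition is enabled at $(s',n')$, which lies in $X$ by induction.

This proves (c).

If $X$ is finite, the points of defect zero in case (c) form finitely many rays. The defect is then definable in all three cases, which proves (1). If $S$ is semilinearly sliced, the points of defect zero form a definable set, and $X$ is definable from it by (c). This proves (2). If $Q_2$ is empty, the same argument applies to $S=L_1$. $\square$

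**Corollary 6.6.** *There is a linear set that is not semilinearly sliced.*

*Proof.* Hopcroft and Pansiot [11] give a three-dimensional vector addition system with states whose reachability set is not semilinear. Load its initial vector by an initial sequence of transitions, and split its transitions into unit changes. The result is a two-sided machine with $Q_2$ empty, whose reachability set on the original states is unchanged. Apply Lemma 6.5. $\square$

**Theorem 6.7.** *Whether a given 2-linear set is semilinearly sliced is undecidable. More precisely, the problem is complete for the recursively enumerable sets.*

*Proof.* We compute the sequence of Lemma 6.1 on a two-sided machine with two counters, by Minsky's method of moving a number from one counter to the other. Intermediate states that split an update into unit changes are left implicit.

Side 1 has a state $j$ for each residue modulo $M$. The machine first loads $a_0$ into counter 1 and enters state $0$. From state $j$ it may move one unit from counter 1 to counter 2 and enter state $j+1$ modulo $M$. For $j\notin H$, it may also pass to a state $\bar j$ of side 2; this requires counter 1 to be empty.

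Write $c_j=p_j/p_j'$ in lowest terms. At $\bar j$ there is a cycle within side 2 that subtracts $p'_j$ from counter 2 and then adds $p_j$ to counter 1. From $\bar j$ the machine may return to state $0$; this requires counter 2 to be empty.

A round that starts in $(0,(a_t,0))$ can visit only finitely many configurations. It can be completed exactly when the residue of $a_t$ is not in $H$, and it then ends in $(0,(a_{t+1},0))$. So the reachability set is finite if the sequence is finite. Moreover, $(0,(a,0))$ is reachable exactly when $a$ is a term of the sequence, so the reachability set is not semilinear if the sequence is infinite. Lemmas 6.5 and 3.2 complete the proof. $\square$

## 7. Concluding remarks

The slices of a semilinear set have a common semilinear description in dimension two, and also when each linear component has at most one period. With one more dimension or one more period, the existence of such a description is undecidable. For linear sets it is decidable, and a single union destroys this, just as it destroys learnability from positive examples in [17]. It also follows from Theorem 6.3 that, for semilinearly sliced subsets of $\mathbb N^3$, no computable function of the size of a representation of the set bounds the size of the smallest representation of its slice relation.

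We have not determined the complexity of the problem in Theorem 5.1. The construction of Section 6.2 also makes no attempt to save dimensions. The least dimension of a linear set that is not semilinearly sliced is at least three by Theorem 4.6, and its exact value is open.
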